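\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\X{\boldsymbol X}
\def\Y{\boldsymbol Y}
\def\G{\mathcal G}
\def\T{\mathcal T}
\def\CV{\mathit{CVBF}}
\def\SB{\mathit{SBF}}

\begin{document}

\title{\bf Spurious Evidence from the Second Bandwidth in Cross-validation Bayes Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cross-validation Bayes factor for equality of two densities compares two kernel estimates, each with its own bandwidth, against one pooled estimate. We ask whether the second bandwidth can by itself create evidence against a true null hypothesis, and find that it can. With a Gaussian kernel, half the data used for training, and two samples of size $n$ from the same {\it normal} distribution, the Bayes factor is inconsistent. Its logarithm, divided by $n^{1/3}(\log n)^{-2/3}$, has a limit law that is determined by the sample extremes and is unbounded above. Averaging over data splits does not restore consistency. For a class of smooth densities and light-tailed kernels we obtain the null limit law and a necessary and sufficient condition for consistency. For example, the Gaussian-kernel procedure is consistent for beta$(9,9)$ data but not for beta$(10,10)$ data. Making the two estimates share a bandwidth restores consistency throughout the class and gives a distribution-free bound on the probability of misleading evidence.
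\end{abstract}

\section{Introduction}

A Bayes factor is meant to be read at face value, without a reference distribution. This is safe only if very large values are rare when the null hypothesis is true. Hart and Choi (2017) introduced cross-validation Bayes factors (CVBFs), in which a kernel density estimate computed from training data becomes a model, indexed by its bandwidth, for the remaining data. Merchant, Hart and Choi (2020), henceforth MHC, carried the idea to the two-sample problem. Their null model is a pooled estimate with one bandwidth, and their alternative is a pair of estimates with a bandwidth each. They argue for consistency when the densities have polynomial tails and a heavy-tailed kernel of Hall (1987) is used. They caution against the Gaussian kernel for heavy-tailed data, but consider it appropriate when the tails are at most Gaussian.

Our question is what the second bandwidth does when the two densities are equal. It looks harmless. In a regular model a redundant parameter adds only $O_p(1)$ to the maximized log-likelihood, whereas the null model gains a power of $n$ by pooling the training sets. But suppose that one validation point lies somewhat apart from the other data. A light-tailed kernel can reach it only by means of a larger bandwidth. The alternative then oversmooths one sample, while the null must oversmooth both. We determine exactly when this effect competes with the gain from pooling. For the Gaussian kernel and a fixed training fraction, the CVBF is consistent under the null if and only if the gap between the two largest observations is $o_p(n^{-1/10})$. Normal data fail this condition, and so do many distributions with bounded support.

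The sensitivity of likelihood cross-validation to tails has a long history. Schuster and Gregory (1981) and Broniatowski, Deheuvels and Devroye (1989) showed that extreme spacings can make the cross-validated density estimate inconsistent. The closest work is that of Hall (1987), who studied how the tails of the kernel and of the density interact in Kullback-Leibler loss, and showed that cross-validation can find the right order of bandwidth without being correct to first order. The idea of separating the contribution of isolated points from the usual bias and variance terms comes from this literature. In all the cases we treat, the selected bandwidths tend to 0, and it is the {\it comparison} of the fits that fails. To our knowledge neither a null limit law nor a necessary condition for consistency has been published for the two-sample CVBF.

Our remedy is to use one bandwidth under both hypotheses. Merchant and Hart (2022) use a common bandwidth in a different, leave-one-out statistic that is calibrated by permutation. For a fixed common bandwidth, the ratio of the two likelihoods is a label-prediction statistic of the kind studied by Lh\'eritier and Cazals (2018), Turner, Ly and Gr\"unwald (2024) and Ramdas (2026), which has null expectation at most 1. We show that learning the bandwidth from the validation data costs at most a factor $2\sqrt n$ in this bound.

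Section 2 defines the Bayes factors. Section 3 contains the criterion for consistency and the limit law, and Section 4 treats the shared bandwidth. Section 5 is a short discussion, and the Appendix proves the expansion on which the results rest.

\section{Methodology}

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be independent random samples from densities $f$ and $g$, and let $H_0$ be the hypothesis $f\equiv g$. The samples are split into training sets $\X_T,\Y_T$ of size $r$ and validation sets $\X_V,\Y_V$ of size $v=n-r$. For a set $T$ of $N$ points put
\begin{equation}\label{kern}
\hat f(x|h,T)=\frac1N\sum_{t\in T}K_h(x-t),\qquad K_h(z)=\frac1hK\Big(\frac zh\Big),\qquad K(z)=c_\kappa e^{-|z|^\kappa/\kappa},
\end{equation}
where $\kappa>1$ and $c_\kappa$ is the normalizing constant. The Gaussian kernel has $\kappa=2$. The three likelihoods are
\[
L_X(\alpha)=\prod_{x\in\X_V}\hat f(x|\alpha,\X_T),\qquad L_Y(\beta)=\prod_{x\in\Y_V}\hat f(x|\beta,\Y_T),
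\]
\[
L_0(h)=\prod_{x\in\X_V\cup\Y_V}\hat f(x|h,\X_T\cup\Y_T),
\]
and $\hat\alpha,\hat\beta,\hat h$ denote their (smallest) maximizers. With the prior $\pi(h|\gamma)=2\gamma e^{-\gamma^2/h^2}/(\sqrt\pi h^2)$, $h>0$, the Bayes factor of MHC is
\[
\CV=\frac{\int\pi(\alpha|\hat\alpha)L_X(\alpha)\,d\alpha\ \int\pi(\beta|\hat\beta)L_Y(\beta)\,d\beta}{\int\pi(h|\hat h)L_0(h)\,dh}.
\]
We compare it with the shared-bandwidth Bayes factor
\[
\SB=\frac{\int\pi(h|\hat h)L_X(h)L_Y(h)\,dh}{\int\pi(h|\hat h)L_0(h)\,dh}.
\]

MHC recommend a geometric mean over random splits. We write $\overline{\CV}$ and $\overline{\SB}$ for the geometric means over $k_n$ independent, uniformly chosen splits. The sequence $k_n\in\{1,2,\ldots,\infty\}$ is arbitrary, and $k_n=\infty$ means that every split is used once.

\section{Bayes consistency}

\subsection{The criterion and the limit law}

Throughout Section 3 the null hypothesis is true. We write $F$ for the distribution function of $f$, and also for the corresponding measure. Our assumptions are these.
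\begin{itemize}
\item[A1.] The density $f$ is symmetric about 0, nonincreasing on $[0,\infty)$ and twice continuously differentiable on $\mathbb R$, and $J=\int_{f>0}(f'')^2/f<\infty$.
\item[A2.] The function $q(u)=1/f(F^{-1}(u))$ is regularly varying at 0 with index $-1-\xi$, where $-1<\xi<1/\kappa$.
\item[A3.] $\liminf v/r>0$ and $\liminf(\log r)/(\log n)>0$.
\end{itemize}
Here $\xi$ is the extreme value index. A1 and A2 hold for the normal and logistic densities ($\xi=0$), for Student's $t$ with $\nu>\kappa$ degrees of freedom ($\xi=1/\nu$), and for the centered beta$(b,b)$ density with $b>4$ ($\xi=-1/b$). Define
\[
a_r=q(1/r)/r,\qquad \rho_r=r^{(\kappa-1)/5}a_r^\kappa .
\]
The number $a_r=r^{\xi+o(1)}$ is the scale of the extreme spacings in a sample of size $r$.

\begin{theorem}\label{crit}
Under $H_0$ and A1--A3, $\overline{\CV}\to0$ in probability if and only if
\[
\min(r/n,\ \rho_r)\to0 .
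\]
If this condition fails, then $\limsup P(\log\overline{\CV}>n^{1/5})>0$.
\end{theorem}

The theorem follows from a limit law, whose ingredients we now define. Suppose that $v/r\to\lambda\in(0,\infty]$ and $\rho_r\to\rho\in[0,\infty]$. Here and below, limits may be taken along a subsequence of values of $n$. Since $\rho_r=r^{(\kappa-1)/5+\kappa\xi+o(1)}$,
\begin{equation}\label{cases}
\rho<\infty\ \Rightarrow\ \xi<0,\qquad\qquad \rho>0\ \Rightarrow\ \kappa(1+\xi)>1 .
\end{equation}
When $\xi<0$ the support of $f$ is a bounded interval $[-x_*,x_*]$, and we put $\tau=x_*\int K^2$. Set
\[
(h_r,\tau_*,\rho_*)=\begin{cases}(r^{-1/5},\ \tau,\ \rho),&\rho<\infty,\\ \big((a_r^\kappa/r)^{1/(4+\kappa)},\ 0,\ 1\big),&\rho=\infty.\end{cases}
\]
With $\mu=\int z^2K(z)\,dz$ and $\theta=\mu^2J/8$, let
\[
\Psi(s,y)=\inf_{t>0}\Big\{\theta t^4+\frac st+\frac y{\kappa t^\kappa}\Big\},\qquad s,y\ge0 .
\]
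This function is continuous, concave, strictly increasing in each argument and at most $\theta+s+y$.

For $\lambda<\infty$, take four independent Poisson processes of rate $1+\lambda$ on $(0,\infty)$, one for each tail ($\pm$) of each sample. Mark the points independently as training points, with probability $1/(1+\lambda)$, or as validation points. Let $\T_X^\pm,\T_Y^\pm$ be the sets of training points, and let the measures $\nu_X^\pm,\nu_Y^\pm$ put mass $1/\lambda$ on each validation point. For $\lambda=\infty$, let the four sets $\T$ be independent Poisson processes of rate 1, and let each $\nu$ be Lebesgue measure. Put
\[
\varphi(w)=\int_1^ws^{-1-\xi}\,ds,\qquad m(w,\T)=\min_{t\in\T}|\varphi(w)-\varphi(t)|^\kappa,
\]
\[
\Delta_X=\sum_\pm\int m(w,\T_X^\pm)\,\nu_X^\pm(dw),\qquad
\Delta_0=\frac12\sum_\pm\int m(w,\T_X^\pm\cup\T_Y^\pm)\,(\nu_X^\pm+\nu_Y^\pm)(dw),
\]
and define $\Delta_Y$ like $\Delta_X$. Finally, let
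\[
W=2\Psi(\tau_*/2,\rho_*\Delta_0)-\Psi(\tau_*,\rho_*\Delta_X)-\Psi(\tau_*,\rho_*\Delta_Y),
\]
where $\rho_*\Delta$ is read as 0 if $\rho=0$. For $\lambda<\infty$, let $W^{(k)}$ be the average of $k$ copies of $W$ built from the same points with independent marks, and let $W^{(\infty)}$ be the conditional mean of $W$ given the points.

\begin{theorem}\label{lim}
Assume $H_0$, A1--A3, $v/r\to\lambda$ and $\rho_r\to\rho$. Then $(\log\CV)/(vh_r^4)\to W$ in distribution. Moreover:
\begin{itemize}
\item[(i)] If $\rho=0$ or $\lambda=\infty$, then $W<0$ almost surely and $\overline{\CV}\to0$ in probability.
\item[(ii)] If $\rho>0$, $\lambda<\infty$ and $k_n\to k\le\infty$, then $(\log\overline{\CV})/(vh_r^4)\to W^{(k)}$ in distribution, and $P(W^{(k)}>x)>0$ for every $x$.
\end{itemize}
\end{theorem}

For the standard normal density and $\kappa=2$ we have $a_r\sim(2\log r)^{-1/2}$, $\rho=\infty$, $\theta=1/4$ and $\Psi(0,y)=\frac34y^{2/3}$. For the beta$(b,b)$ density, $a_r$ is asymptotic to a constant times $r^{-1/b}$. The theorems therefore specialize as follows.

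\begin{corollary}
Let the kernel be Gaussian and $r=\lfloor n/2\rfloor$. If both samples are standard normal, then
\[
\frac{(\log n)^{2/3}}{n^{1/3}}\,\log\CV\ \to\ \frac38\Big(2\Delta_0^{2/3}-\Delta_X^{2/3}-\Delta_Y^{2/3}\Big)
\]
in distribution, with $\lambda=1$ and $\varphi=\log$, and $\overline{\CV}$ is inconsistent for every choice of $k_n$. If both samples are beta$(b,b)$ with $b>4$, then $\overline{\CV}\to0$ in probability if and only if $b<10$.
\end{corollary}

\subsection{The marginal likelihoods}

From now on $n$ is large, $c$ and $C$ are positive constants that may change from line to line, $\xi_+=\max(\xi,0)$ and $\Lambda=(\log n)^2$. By A3, $\Lambda=r^{o(1)}$. The pair $(T,V)$ stands for any of $(\X_T,\X_V)$, $(\Y_T,\Y_V)$ and the pooled pair, and subscripts $X,Y,0$ distinguish the three when necessary. The sizes $(N,M)$ of $T$ and $V$ are $(r,v)$ or $(2r,2v)$, so $M\ge cr$. Write $\hat f_h=\hat f(\cdot|h,T)$ and
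\[
\ell(h)=\frac1M\sum_{x\in V}\log\frac{f(x)}{\hat f_h(x)},\qquad d(x)=\min_{t\in T}|x-t|,\qquad D=\frac1M\sum_{x\in V}d(x)^\kappa .
\]
Comparing the sum in (\ref{kern}) with its largest term gives
\begin{equation}\label{nn}
\frac{c_\kappa}{Nh}\le\hat f_h(x)\exp\Big\{\frac{d(x)^\kappa}{\kappa h^\kappa}\Big\}\le\frac{c_\kappa}h .
\end{equation}

By A2, $|F^{-1}(u)|=\int_u^{1/2}q\le u^{-\xi_+-o(1)}$ and $f(F^{-1}(u))=u^{1+\xi+o(1)}$ as $u\to0$. Thus $I=[F^{-1}(n^{-2}),-F^{-1}(n^{-2})]$ has length $o(n^2)$, and $f\ge n^{-4}$ on $I$. Let $\G$ be the event that all $2n$ observations lie in $I$ and that any two differ by at least $n^{-3}$. Then $P(\G)\to1$, and $\G$ does not depend on the split. A statement holds {\it with overwhelming probability} (w.o.p.) if the probability that $\G$ occurs and the statement fails is $O(n^{-A})$ for every $A$.

\begin{lemma}\label{red}
On $\G$, the function $\ell$ decreases on $(0,n^{-3})$ and increases on $(n^2,\infty)$, and $|\ell|+|\ell'|\le n^C$ on $[n^{-3},2n^2]$. Also, on $\G$,
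\begin{align*}
\log\CV&=v\{2\min\ell_0-\min\ell_X-\min\ell_Y\}+O(\log n),\\
\log\SB&\le v\{2\min\ell_0-\min(\ell_X+\ell_Y)\}+O(\log n).
\end{align*}
\end{lemma}

\begin{proof}
Differentiation shows that $1-h\ell'(h)$ is a weighted average of the numbers $|x-t|^\kappa/h^\kappa$, $x\in V$, $t\in T$. With (\ref{nn}) this gives the first sentence. Each marginal likelihood is at most the maximum of the likelihood. If $\gamma\in[n^{-3},n^2]$ is the maximizer and $C'$ is large, the log-likelihood is within 1 of its maximum on $[\gamma,\gamma+n^{-C'}]$, and $\pi(\cdot|\gamma)\ge c/\gamma\ge cn^{-2}$ there. So each of the three marginals in $\CV$ is at least $n^{-C}$ times the corresponding maximum. The factors $\prod f(x)$ cancel in both ratios.
\end{proof}

The main technical step is the following expansion, which is proved in the Appendix. The bounds implied by $o(1)$ and $O(\cdot)$ are nonrandom and uniform in $h$.

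\begin{proposition}\label{exp}
Assume A1--A3, fix $0<\epsilon<1/2$, and let $R=2|F^{-1}(1/r)|$. The following hold w.o.p.
\begin{itemize}
\item[(a)] For all $h>0$, $\ \ell(h)\ge c\min\{1,\ h^4+1/(rh)\}$.
\item[(b)] For all $h\in[r^{-1+\epsilon},r^{-\epsilon}]$,
\[
\ell(h)=(\theta+o(1))h^4+\frac D{\kappa h^\kappa}+O\Big(\frac{\Lambda^3R}{rh}\Big).
\]
\item[(c)] If $\xi<0$, the last term in (b) may be replaced by $(\tau+o(1))/(Nh)$.
\end{itemize}
\end{proposition}

\subsection{Distances to the training set}

Let $\Omega$ be the event that each of $\X_T$ and $\Y_T$ meets both $F^{-1}[\frac14,\frac12]$ and $F^{-1}[\frac12,\frac34]$. It holds w.o.p.

\begin{lemma}\label{dist}
If $\kappa(1+\xi)\le1$, then $E(D;\Omega)\le r^{-\kappa+o(1)}$. If $\kappa(1+\xi)>1$, then $E(D;\Omega)\le Ca_r^\kappa/r$, and when $v/r\to\lambda$,
\[
ra_r^{-\kappa}(D_X,D_Y,D_0)\to(\Delta_X,\Delta_Y,\Delta_0)
\]
in distribution. For $\lambda<\infty$ this holds jointly for any fixed number of random splits, with common points and independent marks in the limit. The limits are positive and have finite means. Almost surely, $\Delta_0<(\Delta_X+\Delta_Y)/2$, and if $\lambda=\infty$ then $\Delta_0<\min(\Delta_X,\Delta_Y)$.
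\end{lemma}

\begin{proof}
Give a point $x\le0$ the coordinate $w=rF(x)$, and treat $x>0$ symmetrically. By the uniform convergence theorem for regularly varying functions,
\begin{equation}\label{coord}
\frac{F^{-1}(w/r)-F^{-1}(1/r)}{a_r}=\int_1^w\frac{q(s/r)}{q(1/r)}\,ds\to\varphi(w)
\end{equation}
locally uniformly on $(0,\infty)$. Fix a small $\eta>0$. By Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), the integrand is at most $Cs^{-1-\xi}\max(s^\eta,s^{-\eta})$ for $0<s\le3r/4$.

Let $w+S$ be the coordinate of the first training point to the right of $x$. On $\Omega$ we have $w+S\le3r/4$, and $P(\Omega,S>s)\le e^{-s}$. Integrating Potter's bound from $w$ to $w+S$ shows that, on $\Omega$, $d(x)/a_r$ is at most $C(w^{-\xi_+-\eta}+S)$ if $w<1$, and at most $CSw^{-1-\xi+\eta}$ if $w\ge1$. Hence
\[
E\{d(x)^\kappa;\Omega\}\le Ca_r^\kappa\,\omega(w),\qquad
\omega(w)=\begin{cases}w^{-\kappa(\xi_++\eta)},&w<1,\\ w^{-\kappa(1+\xi-\eta)},&w\ge1.\end{cases}
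\]
Thus $E(D;\Omega)\le Ca_r^\kappa r^{-1}\int_0^{r/2}\omega$. Since $\kappa\xi<1$ and $\eta$ is arbitrarily small, both moment bounds follow.

Now let $\kappa(1+\xi)>1$, so that $\omega$ is integrable for small $\eta$. Validation points with $w\notin[1/A,A]$ contribute at most $C\int_{w\notin[1/A,A]}\omega$ to $E(ra_r^{-\kappa}D;\Omega)$, and this tends to 0 as $A\to\infty$. In the coordinate $w$, the training sets and the measures with mass $r/v$ at each validation point converge jointly in distribution to the sets $\T$ and the measures $\nu$. This is the Poisson limit for binomial processes, together with the law of large numbers for the validation measures when $\lambda=\infty$. For $\lambda<\infty$, independent splits give independent marks in the limit. By (\ref{coord}) and the continuous mapping theorem, the contributions from $w\in[1/A,A]$ converge to the corresponding parts of $\Delta_X,\Delta_Y,\Delta_0$. Letting $A\to\infty$ gives the stated convergence, and Fatou's lemma gives finite means. Positivity is clear.

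Enlarging $\T$ cannot increase $m(w,\T)$. If $\lambda<\infty$, then almost surely some interval $[j,j+1]$ contains exactly three lower-tail points, namely a validation point of $X$ between two training points of $Y$. Pooling strictly decreases $m$ at that validation point. If $\lambda=\infty$, all three quantities are Lebesgue integrals, and pooling strictly decreases $m$ near each added point.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{lim}]
{\it Step 1: one split.} Let $y=D/h_r^{4+\kappa}$. This equals $\rho_r\cdot ra_r^{-\kappa}D$ if $\rho<\infty$, and $ra_r^{-\kappa}D$ if $\rho=\infty$. By Lemma \ref{dist} and (\ref{cases}),
\begin{equation}\label{y}
E(y;\Omega)\le C,\qquad (y_X,y_Y,y_0)\to\rho_*(\Delta_X,\Delta_Y,\Delta_0)\ \text{ in distribution.}
\end{equation}
In the case $\kappa(1+\xi)\le1$ this holds because $\rho=0$ and $E(y;\Omega)\le r^{-4(\kappa-1)/5+o(1)}$.

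Since $\kappa\xi<1$, we can fix $\epsilon>0$ with $r^{-1/5}\le h_r\le r^{-2\epsilon}$. Then w.o.p., uniformly for $th_r\in[r^{-1+\epsilon},r^{-\epsilon}]$,
\begin{equation}\label{scaled}
\frac{\ell(th_r)}{h_r^4}=(\theta+o(1))t^4+\frac{\tau_*r/N+o(1)}t+\frac y{\kappa t^\kappa}.
\end{equation}
For $\rho<\infty$ this is Proposition \ref{exp}(c). For $\rho=\infty$ we have $rh_r^5=\rho_r^{5/(4+\kappa)}\to\infty$, so it follows from (c) if $\xi<0$. If $\xi\ge0$ it follows from (b), because
\[
\Lambda^3R/(rh_r^5)\le r^{-(\kappa-1)(1+4\xi)/(4+\kappa)+o(1)}\to0 .
\]

Outside the range of (\ref{scaled}), part (a) gives $\ell/h_r^4\ge cr^{4\epsilon}$. The variable $y$ is tight, and either $\tau_*>0$ or $y$ is bounded away from 0 in probability. As $\kappa>1$, the minimizing $t$ is therefore bounded away from 0 and $\infty$ in probability, both for $\ell$ and for $\ell_X+\ell_Y$. Consequently
\begin{equation}\label{mins}
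\frac{\min\ell}{h_r^4}=\Psi\Big(\frac{\tau_*r}N,y\Big)+o_p(1),\qquad
\frac{\min(\ell_X+\ell_Y)}{h_r^4}=2\Psi\Big(\tau_*,\frac{y_X+y_Y}2\Big)+o_p(1).
\end{equation}
Since $vh_r^4\ge cr^{1/5}$, the error in Lemma \ref{red} is negligible. Hence $W_n=1_{\G}(\log\CV)/(vh_r^4)$ converges in distribution to $W$.

\medskip
{\it Step 2: uniform integrability.} Lemma \ref{red} gives $|W_n|\le n^C$. For fixed $t\ge1$, Proposition \ref{exp}(a) and (\ref{scaled}) give $0\le\min\ell/h_r^4\le Ct^4+y/t^\kappa$ w.o.p. By (\ref{y}),
\[
\limsup_nE(|W_n|-Ct^4)_+\le Ct^{-\kappa},
\]
with $C$ independent of $t$. So the sequence $W_n$ is uniformly integrable.

\medskip
{\it Step 3: part (i).} If $\rho=0$, then $W=2\Psi(\tau/2,0)-2\Psi(\tau,0)<0$. If $\rho>0$ and $\lambda=\infty$, then $W<0$ because $\Delta_0<\min(\Delta_X,\Delta_Y)$.

Let $W_n^{(k)}$ be the average of $W_n$ over $k$ splits. Each term has the law of $W_n$. By Step 2, $E(W_n)_+\to0$, so the average of the positive parts is $o_p(1)$. Given $\eta>0$, choose $\delta>0$ with $P(W\ge-\delta)<\eta$. By Markov's inequality, for large $n$ at least half of the terms are below $-\delta$ with probability at least $1-2\eta$. Thus $\liminf P(W_n^{(k_n)}\le-\delta/3)\ge1-2\eta$, and $\overline{\CV}\to0$ in probability.

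\medskip
{\it Step 4: convergence in part (ii).} For finite $k$, use (\ref{mins}) and the joint convergence in Lemma \ref{dist}. For $k=\infty$, note that given the data the terms of $W_n^{(j)}$ are independent with mean $W_n^{(\infty)}$. Truncation at $A$ gives
\[
E|W_n^{(j)}-W_n^{(\infty)}|\le Aj^{-1/2}+2E(|W_n|;|W_n|>A).
\]
By Step 2 the left side tends to 0 as $j\to\infty$, uniformly in $n$. Likewise $E|W^{(j)}-W^{(\infty)}|\to0$. The case $k=\infty$ now follows from the finite case.

\medskip
{\it Step 5: $W^{(k)}$ is unbounded above.} For $A>1$, let $\mathcal E_A$ be the event that the lower-tail process of $X$ has exactly one point $U$ in $(0,A]$, that $U\le1/A$, and that the lower-tail process of $Y$ has no point in $(0,A]$. This event has positive probability. Conditionally on it, the remaining lower-tail points are fresh marked Poisson processes shifted by $A$. Put
\[
z=\varphi(A)-\varphi(U)\ge\varphi(A)-\varphi(1/A).
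\]
The right side tends to $\infty$ with $A$, whatever the sign of $\xi$.

Since $\varphi'$ is decreasing, shifting two points by $A$ brings their images under $\varphi$ closer together. So the contributions of the points other than $U$ to $\Delta_X,\Delta_Y,\Delta_0$ are bounded by the values of these quantities for the unshifted processes, which have finite means not depending on $A$. Let $\chi$ be the indicator that $U$ is a validation point. If $\chi=1$, the value of $m$ at $U$, with or without pooling, lies between $z^\kappa$ and $(z+\Gamma)^\kappa$. Here $\Gamma$ is the first training point of the fresh $X$ process, a standard exponential variable. Therefore, conditionally on $\mathcal E_A$ and as $A\to\infty$,
\[
z^{-\kappa}(\Delta_X,\Delta_Y,\Delta_0)\to(\chi/\lambda)\,(1,\,0,\,1/2)\quad\text{in }L^1 .
\]

Let $p=4/(4+\kappa)<1$. Rescaling $t$ shows that $\Psi(s,uy)=u^p\Psi(su^{-5p/4},y)$ for $u>0$. By continuity and the linear bound on $\Psi$,
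\[
z^{-\kappa p}W\to(2^{1-p}-1)\,\Psi(0,\rho_*/\lambda)\,\chi\quad\text{in }L^1 ,
\]
and the coefficient of $\chi$ is positive. Neither $\mathcal E_A$ nor $z$ depends on the marks. Hence the same limit holds for $W^{(k)}$ with $\chi$ replaced by an average of $k$ independent copies, or by $\lambda/(1+\lambda)$ if $k=\infty$. It follows that $P(W^{(k)}>x\mid\mathcal E_A)>0$ for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Every subsequence has a further subsequence along which $v/r$, $\rho_r$ and $k_n$ converge, possibly to $\infty$. If $\min(r/n,\rho_r)\to0$, every such limit has $\lambda=\infty$ or $\rho=0$, and Theorem \ref{lim}(i) applies. Otherwise some such limit has $\lambda<\infty$ and $\rho>0$. Along that subsequence $vh_r^4\ge cn^{1/5}$, and Theorem \ref{lim}(ii) gives the last assertion.
\end{proof}

Some remarks may help in interpreting these results.
\begin{itemize}
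\item[R1.] By (\ref{coord}), the gap between the two largest of $n$ observations, divided by $a_n$, has a positive and finite limit in distribution. So for a fixed training fraction, consistency holds exactly when this gap is $o_p(n^{-(\kappa-1)/(5\kappa)})$. For the Gaussian kernel the critical extreme value index is $-1/10$.
\item[R2.] With a fixed training fraction, every kernel in (\ref{kern}) fails for every density with unbounded support that satisfies A1 and A2.
\item[R3.] The consistency argument of MHC concerns Hall's kernel and is not contradicted. It replaces $\hat\alpha$ and $\hat\beta$ by nonrandom optimal bandwidths. When $\rho>0$, (\ref{scaled}) shows that this step is unavailable for the kernels (\ref{kern}), since $\hat\alpha/h_r$ and $\hat\beta/h_r$ remain random in the limit.
\item[R4.] MHC favor small training fractions for very large samples, in order to save computation and strengthen the evidence. Theorem \ref{crit} adds another reason. For normal data and a Gaussian kernel, $r/n\to0$ is necessary for consistency, and under A3 it is sufficient.
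\end{itemize}

\section{Use of a shared bandwidth}

Put $\bar\Delta=(\Delta_X+\Delta_Y)/2$. The limit in Theorem \ref{lim} can be written as $W=W_{\rm pool}+W_{\rm band}$, where
\begin{align*}
W_{\rm pool}&=2\Psi(\tau_*/2,\rho_*\Delta_0)-2\Psi(\tau_*,\rho_*\bar\Delta),\\
W_{\rm band}&=2\Psi(\tau_*,\rho_*\bar\Delta)-\Psi(\tau_*,\rho_*\Delta_X)-\Psi(\tau_*,\rho_*\Delta_Y).
\end{align*}
The first term is the effect of pooling, and it is negative almost surely by Lemma \ref{dist} and the monotonicity of $\Psi$. The second is the reward for having two bandwidths, and it is nonnegative by concavity. A shared bandwidth removes it.

\begin{theorem}\label{share}
For every choice of $k_n$ the following hold.
\begin{itemize}
\item[(a)] For every density $f\equiv g$ and all $r,v\ge1$, we have $E(\overline{\SB})\le2\sqrt v$. In particular, $P(\overline{\SB}\ge x)\le2\sqrt v/x$ for $x>0$.
\item[(b)] Under $H_0$ and A1--A3, $\overline{\SB}\to0$ in probability.
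\item[(c)] Suppose that $f\not\equiv g$, that each is a translate of a density satisfying A1 and A2, and that A3 holds. Let $\bar f=(f+g)/2$ and $\mathcal K=KL(f,\bar f)+KL(g,\bar f)>0$, where $KL$ is Kullback-Leibler divergence. Then $\log\overline{\SB}\ge v\{\mathcal K-o_p(1)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition on the training sets and on the unordered pooled validation values $z_1,\ldots,z_{2v}$. This fixes $L_0$, $\hat h$ and the denominator of $\SB$. The set $S$ of indices belonging to $\X_V$ is uniform among the subsets of size $v$. Summing over subsets of {\it all} sizes gives
\begin{align*}
\sum_S\prod_{i\in S}\hat f(z_i|h,\X_T)\prod_{i\notin S}\hat f(z_i|h,\Y_T)
&=\prod_{i=1}^{2v}\{\hat f(z_i|h,\X_T)+\hat f(z_i|h,\Y_T)\}\\ &=4^vL_0(h).
\end{align*}
So the conditional mean of $L_X(h)L_Y(h)$ is at most $4^v\binom{2v}v^{-1}L_0(h)\le2\sqrt v\,L_0(h)$. Integration against $\pi(\cdot|\hat h)$ gives $E(\SB)\le2\sqrt v$. A geometric mean is at most the arithmetic mean, so (a) follows.

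(b) Pass to a subsequence along which $v/r$ and $\rho_r$ converge. By (\ref{mins}), $1_{\G}\{2\min\ell_0-\min(\ell_X+\ell_Y)\}/h_r^4$ converges in distribution to $W_{\rm pool}<0$. Steps 2 and 3 of the proof of Theorem \ref{lim} apply to this variable, and Lemma \ref{red} finishes the proof.

(c) Define $\ell_X$, $\ell_Y$ and the interval $I$ using each sample's own density. Both densities have finite moments of order $\kappa$, since $\kappa\xi<1$. We may therefore add to $\G$ the condition $\sum_i(|X_i|^\kappa+|Y_i|^\kappa)\le Cn$, keeping $P(\G)\to1$. Proposition \ref{exp} and the moment bounds of Lemma \ref{dist} apply to each sample separately. As in Lemma \ref{red}, on $\G$ we have $\hat h\in[n^{-3},n^2]$, the derivative of $\log L_0$ is $O(n^C)$ on this interval, and $|\log\SB|\le n^C$. Put
\[
S_1=\sum_{x\in\X_V}\log f(x)+\sum_{x\in\Y_V}\log g(x),\qquad S_0=\sum_{x\in\X_V\cup\Y_V}\log\bar f(x).
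\]

Consider first the denominator of $\SB$. Given the training data, with $\hat f_h$ the pooled estimate, the mean of $L_0(h)e^{-S_0}$ is $(\int\hat f_hf/\bar f)^v(\int\hat f_hg/\bar f)^v$. This is at most 1, because the two integrals sum to at most 2. Markov's inequality on a grid of polynomially many bandwidths gives $\log L_0(\hat h)\le S_0+\Lambda+1$ w.o.p.

For the numerator, note that w.o.p.\ half of the training points lie in a fixed bounded interval. Then the pooled estimate with bandwidth 1 is at least $c\exp(-C|x|^\kappa)$, and so $L_0(1)\ge e^{-Cv}$, since $v\ge cn$. As $L_0(h)\le(c_\kappa/h)^{2v}$, it follows that $\hat h\le C$. Fix a small $\epsilon>0$. The interval $[r^{-\epsilon}/2,r^{-\epsilon}]$ then has prior mass at least $cn^{-3}\exp(-Cr^{2\epsilon})=e^{-o(v)}$. On this interval Proposition \ref{exp}(b) gives $\ell_X+\ell_Y\le o(1)+Cr^{\kappa\epsilon}(D_X+D_Y)$. Hence w.o.p.
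\[
v^{-1}\log\SB\ge(S_1-S_0)/v-o(1)-Cr^{\kappa\epsilon}(D_X+D_Y).
\]
The first term tends to $\mathcal K$ in $L^1$. For small $\epsilon$, the expectation of the last term on $\Omega$ tends to 0 by Lemma \ref{dist}. So $E\{(\mathcal K-v^{-1}\log\SB)_+;\G\}\to0$, and by convexity this property passes to the average over splits.
\end{proof}

\section{Discussion}

Under the null hypothesis the two bandwidths of a CVBF have the same target, but with a light-tailed kernel each may be determined by a few extreme observations. The alternative model is then rewarded for fitting chance differences between the extremes of the two samples. Theorem \ref{crit} identifies when this destroys consistency, and Theorem \ref{share} shows that a shared bandwidth prevents it. The shared version needs two one-dimensional integrals in place of three.

Our analysis assumes equal sample sizes, symmetric unimodal densities and $\kappa>1$, and it does not give a numerical value for $P(W>0)$. For normal data the limit may be approached slowly, since the term $D/(\kappa h^\kappa)$ exceeds the remainder in Proposition \ref{exp}(b) only by a factor of $n^{1/6}$, up to logarithms. There is thus no conflict with the good behavior of the Gaussian kernel that MHC report from simulations. Theorem \ref{share}(a), on the other hand, holds at every sample size and for every density.

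\section*{Appendix}

This appendix proves Proposition \ref{exp}. Let $f_h=K_h*f$.

\begin{lemma}\label{bias}
Under A1, for $h\le1$ and all $x$, we have $F[x-h,x+h]\ge chf(x)$ and $f(x)\le Cf_h(x)$. Also
\[
\int f\log^2(f/f_h)\le\int(f_h-f)^2/f_h\le Ch^4,
\]
and $KL(f,f_h)\sim\theta h^4$ as $h\to0$.
\end{lemma}

\begin{proof}
Choose $x_0\in(0,1]$ with $f(x_0)\ge f(0)/2$. For $x\ge0$ and $0\le s\le x_0$ we have $f(x-s)\ge f(x)/2$, which with symmetry gives the first two claims.

Taylor's formula gives $f_h-f=h^2H_h*f''$, where $H(z)=\int_{|z|}^\infty(u-|z|)K(u)\,du$ and $H_h=H(\cdot/h)/h$. Here $\int H=\mu/2$, and $H\le CK$ because $(|z|+s)^\kappa\ge|z|^\kappa+s^\kappa$ for $s\ge0$. Note that $f''=0$ where $f=0$, and read $0/0$ as 0. The Cauchy-Schwarz inequality gives
\begin{equation}\label{dom}
(f_h-f)^2/f_h\le Ch^4\,H_h*\{(f'')^2/f\}.
\end{equation}
For $u>0$, both $\log^2u$ and $u-1-\log u$ lie between 0 and $(u-1)^2/u$. The displayed inequalities of the lemma follow.

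Finally, $h^{-4}KL(f,f_h)$ is the integral of $h^{-4}\{f_h-f-f\log(f_h/f)\}$. By (\ref{dom}) this integrand is dominated by $CH_h*\{(f'')^2/f\}$, which converges in $L^1$. Since $h^{-2}(f_h-f)\to\mu f''/2$ in $L^1$, every sequence $h\to0$ has a subsequence along which the integrand tends to $\mu^2(f'')^2/(8f)$ almost everywhere. The generalized dominated convergence theorem gives the limit $\theta$.
\end{proof}

We use Bernstein's inequality in the following form. An average of $j$ independent copies of a variable $\zeta$ with $|\zeta|\le U$ is w.o.p.\ within $(\Lambda E\zeta^2/j)^{1/2}+\Lambda U/j$ of $E\zeta$.

It suffices to prove each part of the proposition for a fixed $h\in[n^{-3},n^2]$, with probability bounds that are uniform in $h$. A union bound then covers a grid of spacing $n^{-C}$. On $\G$, both $\ell(h)$ and $D/h^\kappa$ have polynomially bounded derivatives on this interval, so the statements extend between grid points. Part (a) extends beyond the interval by the monotonicity in Lemma \ref{red}.

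\medskip\noindent
{\bf Proof of (a).} Let $Q=\int|\hat f_h-f|$, and choose $s\ne0$ with $\int f(x)\cos(sx)\,dx\ne0$. Then
\[
EQ\ge\int|f_h-f|\ge\Big|\int f(x)\cos(sx)\,dx\Big|\int K(z)\{1-\cos(shz)\}\,dz\ge c\min(1,h^2).
\]
For $h$ below a small constant and $|x|\le x_0$, the variable $S=\hat f_h(x)-f_h(x)$ has $ES^2\ge c/(rh)$ and $ES^4\le C\{(rh)^{-2}+(rh)^{-3}\}$. By H\"older's inequality,
\[
2E|\hat f_h(x)-f(x)|\ge E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge c\min\{1,(rh)^{-1/2}\}.
\]
Together these give $(EQ)^2\ge c\min\{1,h^4+1/(rh)\}\ge cr^{-4/5}$.

Moving one training point changes $Q$ by at most $2/N$. As in Devroye (1991), the bounded differences inequality gives $Q\ge EQ/2$ except with probability $\exp(-cr^{1/5})$. Moreover,
\[
E(e^{-M\ell(h)/2}\mid T)=\Big(\int(f\hat f_h)^{1/2}\Big)^M\le e^{-MQ^2/8}.
\]
So $P(\ell(h)\le Q^2/8\mid T)\le e^{-MQ^2/16}$, and (a) follows.

\medskip\noindent
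{\bf Proof of (b) and (c).} Let $h\in[r^{-1+\epsilon},r^{-\epsilon}]$. Define the interval
\[
B=\{x:\ rhf(x)\ge\Lambda^2\},
\]
and let $R'\le R$ be the length of $[-R/2,R/2]\setminus B$. Then
\begin{equation}\label{sparse}
F(B^c)\le2/r+\Lambda^2R'/(rh).
\end{equation}
We have $R\ge c$, and the length of $B$ is at most $CR$. For $\xi<0$ this is because the support is bounded. For $\xi\ge0$ it is because $rhf\le h/a_r\to0$ outside $[-R/2,R/2]$.

When $\xi<0$ we have $q(u)\le1/u$ for small $u$. So the set $B'=\{0<f<r^{-\epsilon/2}\}$ has length at most $2\int_0^{r^{-\epsilon/2}}q\le r^{-c}$. It contains $[-R/2,R/2]\setminus B$, and therefore
\begin{equation}\label{edge}
\Lambda^3(R'+h)\to0\qquad\text{if }\xi<0 .
\end{equation}
We write $\log(f/\hat f_h)=\log(f/f_h)+\log(f_h/\hat f_h)$ and treat the parts in turn. All statements about the data hold w.o.p.

\medskip
{\it The bias.} On $I$ we have $|\log(f/f_h)|\le C\log n$. By Lemma \ref{bias} and the Cauchy-Schwarz inequality, restricting this function to $I$ changes its mean by $O(h^2/n)$. Bernstein's inequality and the bound $h^2(\Lambda/r)^{1/2}\le h^4/\Lambda+\Lambda^2/r$ give
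\begin{equation}\label{p1}
\frac1M\sum_{x\in V}\log\frac{f(x)}{f_h(x)}=(\theta+o(1))h^4+O(\Lambda^2/r).
\end{equation}

{\it Points outside $B$.} By (\ref{sparse}) and Bernstein's inequality, the fraction of $V$ outside $B$ is at most $C\Lambda^2(R'+h)/(rh)$. On $I$ we have $cn^{-4}\le f_h\le f(0)$, so (\ref{nn}) gives $\log(f_h/\hat f_h)=d^\kappa/(\kappa h^\kappa)+O(\log n)$ there. Thus
\begin{equation}\label{p2}
\frac1M\sum_{x\in V\setminus B}\Big\{\log\frac{f_h(x)}{\hat f_h(x)}-\frac{d(x)^\kappa}{\kappa h^\kappa}\Big\}=O\Big(\frac{\Lambda^3(R'+h)}{rh}\Big).
\end{equation}

{\it Distances inside $B$.} For $x\in B$, Lemma \ref{bias} gives $P\{d(x)>\Lambda/(rf(x))\}\le e^{-c\Lambda}$. So $d(x)/h\le\Lambda/(rhf(x))\le1$ for all $x\in V\cap B$. By Bernstein's inequality,
\begin{equation}\label{p3}
\frac1M\sum_{x\in V\cap B}\frac{d(x)^\kappa}{h^\kappa}\le\frac{2\Lambda}{rh}\int_B\Big(\frac\Lambda{rhf}\Big)^{\kappa-1}+\frac{C\Lambda}r .
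\end{equation}
The integrand is at most 1, so this is $O(\Lambda R/(rh))$. If $\xi<0$ it is $o(1/(rh))$, because $B'$ has length at most $r^{-c}$ and the integrand is at most $(\Lambda r^{-\epsilon/2})^{\kappa-1}$ on $B\setminus B'$.

\medskip
{\it The estimate inside $B$.} Let $Z=(\hat f_h/f_h-1)1_B$ and $\|Z\|^2=\int Z^2f$. The summands $K_h(x-t)$ are at most $C/h$ and have second moment at most $Cf_h(x)/h$. Bernstein's inequality on a grid of polynomially many $x$ gives
\[
|Z(x)|\le C\{\Lambda/(rhf(x))\}^{1/2}\le C\Lambda^{-1/2}\qquad\text{for all }x\in B .
\]
In particular $\|Z\|^2\le C\Lambda R/(rh)$. Bernstein's inequality given $T$, followed by Taylor's expansion, shows that
\begin{equation}\label{p4}
\frac1M\sum_{x\in V\cap B}\log\frac{f_h(x)}{\hat f_h(x)}=-\int Zf+\Big(\frac12+o(1)\Big)\|Z\|^2+O(\Lambda^2/r).
\end{equation}
The term $\int Zf$ is the centered average over $T$ of the bounded function $\psi=K_h*(1_Bf/f_h)$. At each point either $f_h\le2f$ or $f_h\le4(f_h-f)^2/f_h$. So by Jensen's inequality,
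\[
\int(\psi-1)^2f\le\int(1_Bf/f_h-1)^2f_h\le4\int\frac{(f_h-f)^2}{f_h}+2F(B^c).
\]
Lemma \ref{bias} and Bernstein's inequality now give
\begin{equation}\label{p5}
\int Zf=O\big(\{h^4+F(B^c)\}/\Lambda+\Lambda^2/r\big).
\end{equation}
Part (b) follows from (\ref{sparse}) and (\ref{p1})--(\ref{p5}).

\medskip
{\it The variance when $\xi<0$.} By (\ref{edge}), all the remainders above are now $o(h^4)+o(1/(rh))$. For (c) it remains to show that $\|Z\|^2=(2\tau+o(1))/(Nh)$. Since $hK_h^2*f\le c_\kappa f_h$ and $f\le Cf_h$, bounded convergence gives
\[
Nh\,E\|Z\|^2=\int_Bf\Big\{\frac{hK_h^2*f}{f_h^2}-h\Big\}\to2x_*\int K^2=2\tau
\]
along every sequence of bandwidths in the stated range.

For concentration we use the inequality of Talagrand (1996), in the form given by Klein and Rio (2005). Let $Z=\sum\zeta_i$ be a sum of independent centered elements of a separable Hilbert space, with $\|\zeta_i\|\le U$ and $\sum E\langle\zeta_i,u\rangle^2\le\sigma^2$ whenever $\|u\|=1$. Then for all $s>0$,
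\[
P\Big(\big|\|Z\|-E\|Z\|\big|>C\{s(\sigma^2+UE\|Z\|)\}^{1/2}+CUs\Big)\le2e^{-s}.
\]
Here the space is $L^2(F)$ and the summands are $N^{-1}\{K_h(\cdot-t)/f_h-1\}1_B$, $t\in T$. Since $f/f_h^2\le Crh$ on $B$, we may take $U=Cr^{-1/2}$. By Jensen's inequality,
\[
\int\{K_h*(u1_Bf/f_h)\}^2f\le\int_Bu^2f^2/f_h\le C\|u\|^2,
\]
so we may take $\sigma^2=C/r$. Also $E\|Z\|\le C(rh)^{-1/2}$. The choice $s=\Lambda$ shows that w.o.p.
\[
\big|\|Z\|-E\|Z\|\big|\le C\Lambda r^{-1/2}h^{-1/4}=o\big((rh)^{-1/2}\big).
\]
Integrating the tail bound shows that the variance of $\|Z\|$ is $o(1/(rh))$, so that $(E\|Z\|)^2\sim E\|Z\|^2$. This proves (c). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bingham, N.~H., C.~M. Goldie and J.~L. Teugels (1987). {\it Regular Variation}. Cambridge University Press.
\item Broniatowski, M., P.~Deheuvels and L.~Devroye (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. {\it Ann. Statist.} 17, 1070--1086.
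\item Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In G.~Roussas (Ed.), {\it Nonparametric Functional Estimation and Related Topics}, 31--44. Kluwer.
\item Hall, P. (1987). On Kullback-Leibler loss and density estimation. {\it Ann. Statist.} 15, 1491--1519.
\item Hart, J.~D. and T.~Choi (2017). Nonparametric goodness of fit via cross-validation Bayes factors. {\it Bayesian Anal.} 12, 653--677.
\item Klein, T. and E.~Rio (2005). Concentration around the mean for maxima of empirical processes. {\it Ann. Probab.} 33, 1060--1077.
\item Lh\'eritier, A. and F.~Cazals (2018). A sequential non-parametric multivariate two-sample test. {\it IEEE Trans. Inform. Theory} 64, 3361--3370.
\item Merchant, N. and J.~D. Hart (2022). A Bayesian motivated two-sample test based on kernel density estimates. {\it Entropy} 24, 1071.
\item Merchant, N., J.~D. Hart and T.~Choi (2020). Use of cross-validation Bayes factors to test equality of two densities. arXiv:2003.06368.
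\item Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
\item Schuster, E.~F. and G.~G. Gregory (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In {\it Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface}, 295--298. Springer.
\item Talagrand, M. (1996). New concentration inequalities in product spaces. {\it Invent. Math.} 126, 505--563.
\item Turner, R.~J., A.~Ly and P.~D. Gr\"unwald (2024). Generic E-variables for exact sequential $k$-sample tests that allow for optional stopping. {\it J. Statist. Plann. Inference} 230, 106116.
\end{list}

\end{document}
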